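# Conformism and Diversity among Rational Agents: A Sharp Threshold for Two Groups in Intermittent Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can fully rational agents who keep observing one another use different, equally good technologies forever? We study two groups of equal size, whose members are Bayesian and may be forward-looking. Information is public within a group. In each period a group consults the other's record with probability $q$, and the other group is not told. The record lists all past choices and the outcomes of some, but not all, members.

We find an explicit critical value $q^*$. Suppose both technologies are of high quality. If $q<q^*$, then in every equilibrium the groups settle on different technologies with positive probability, even under a common prior. If $q>q^*$, this has probability zero in every equilibrium. For $q^*<q<1$, society conforms almost surely, provided unrecorded outcomes outnumber recorded ones by a margin that depends on patience, priors and the informativeness of outcomes. The gap $1-q^*$ is exponentially small in the number of members whose outcomes are unrecorded. We also give a sufficient condition for diversity in any finite network of groups.

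**Key Words:** Social learning, rational disagreement, conformism/diversity, common knowledge, large deviations.

**JEL Classification:** C73, D83, D85, O33.

## 1 Introduction

A doctor who learns that colleagues in another region keep using a different treatment has two pieces of information: their reported results, and their persistence. The second suggests that they have favorable evidence which she has not seen. They can reason about her in the same way. We ask:

- When agents draw all such inferences correctly, how much contact between groups is compatible with lasting diversity?

Bala and Goyal (1998a) showed that two equally good technologies can coexist in a society made of two loosely linked groups. Their agents are myopic and infer nothing from their neighbors' choices; the authors set aside the fully rational game as too difficult. There is good reason to suspect that diversity depends on this simplification. A rational group that holds out against another reveals that its evidence is strong. The other group then needs stronger evidence to hold out in turn, and so on.

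We keep their technologies and payoffs and make the agents fully rational. We change the form of contact between groups: it is intermittent, it reveals the other group's record to date, and the observed group does not know when it takes place.

Our principal finding is an exact threshold for the frequency of contact between two groups of equal size (Proposition 2.2). Below it, the groups can settle on different high-quality technologies in every equilibrium. Above it, they can do so in none. The threshold does not depend on priors, patience or the choice of equilibrium. If contact sometimes fails and enough outcomes are unrecorded, we also show that choices settle almost surely, so that conformism obtains above the threshold (Proposition 2.3).

The threshold can be very high. Take two groups of ten doctors, in each of which one doctor publishes her results. Let a good treatment succeed with probability 0.7 and a bad one with probability 0.3. Two good treatments can then coexist forever although each group reads the other's record in nine periods out of ten. For large groups that start with different practices and leave a fixed share of outcomes unrecorded, diversity is nearly certain at any fixed $q<1$ (Proposition 2.5).

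The reason is that a group can attribute its rival's persistence to the rival's *never having looked*. This is exponentially unlikely. But when the technologies are equally good, every hypothesis that matters for the choice is exponentially unlikely, and behavior is decided by comparing exponents. If the record also shows when a group has looked, the groups cannot settle on different technologies at any positive frequency of contact (Proposition 2.4).

Our paper belongs to the literature on agreement that begins with Aumann (1976). Gale and Kariv (2003), Rosenberg, Solan and Vieille (2009) and Mueller-Frank (2013) give conditions under which rational neighbors agree in the limit, except where they are indifferent. Aoyagi (1998) proves convergence of actions in a bandit model. The exception for indifference is exactly the case of equally good technologies. For myopic agents with one-time signals, Mossel, Sly and Tamuz (2014) show that neighbors cannot settle on different actions if private beliefs are non-atomic, although tie-breaking can sustain disagreement otherwise. The disagreement found here involves strict preferences at every late date.

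Golub and Sadler (2016) call for a theory of long-run disagreement that has rational foundations and responds to network structure. Jackson, Malladi and McAdams (2026) give one based on uncertain noise in relayed messages. In our model all reports are accurate.

We borrow several ideas. The importance of not knowing whether a message has arrived is the theme of Rubinstein (1989); see also Steiner and Stewart (2011). Harel, Mossel, Strack and Tamuz (2021) use large deviations and a factorization of action histories to measure what repeated choices reveal. Proposition 2.1 is a version of Lemma 1 in Huang, Strack and Tamuz (2024). These last two papers concern the speed of learning when one action is strictly best.

## 2 The Model and Results

Each of two actions, written $+$ and $-$, is of High or Low type. A High action pays 1 with probability $\pi\in(1/2,1)$, a Low action pays 1 with probability $1-\pi$, and otherwise the payoff is 0. Outcomes are independent given the state and the actions. The states are $(H,H),(H,L),(L,H),(L,L)$, where the first letter is the type of $+$.

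There are two groups, $A$ and $B$, of $k$ agents each. In each group $\eta\in\{0,\dots,k-1\}$ members are *visible* and the other $m=k-\eta$ are *hidden*. The *record* of a group lists all its members' choices to date and the outcomes of its visible members.

In period $t=1,2,\dots$ all agents choose simultaneously. Each then sees the choices and outcomes in her own group. Finally each group, independently and with probability $q\in(0,1]$, *consults* the record of the other. All its members see the record, and the other group is not informed. We say that a group *plays* $s$ if all its members choose $s$.

Agent $i$ has a prior $\xi_i$ with full support. Priors are commonly known and may coincide. Agents discount at a factor $\delta\in[0,1)$. For $\delta>0$, an equilibrium is a Nash equilibrium in behavior strategies. For $\delta=0$, it is a profile in which each agent maximizes her current expected payoff in every period, given the others' strategies. Equilibria exist by the usual compactness argument, or by induction on $t$ when $\delta=0$.

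Write $P^+$, $P^-$ and $Q$ for the laws of play in states $(H,L)$, $(L,H)$ and $(H,H)$. Let $L_g(t)$ be the log-likelihood ratio, of $P^+$ against $P^-$, of everything group $g$ has seen by the end of period $t$. Put

$$K=\log\frac1{1-\delta}+\max_i\left|\log\frac{\xi_i(H,L)}{\xi_i(L,H)}\right|.$$

The following is the only property of equilibrium that we use. All proofs are in the Appendix.

**Proposition 2.1** *In any equilibrium and at any history of positive probability, if $sL_g(t)>K$ then group $g$ plays $s$ in period $t+1$.*

From now on the true state is $(H,H)$.

**Definition 2.1** *Society conforms if, from some date on, both groups always play one and the same action. It polarizes if, from some date on, one group always plays $+$ and the other always plays $-$.*

Let $d(r\|\pi)=r\log\frac r\pi+(1-r)\log\frac{1-r}{1-\pi}$, and define

$$\lambda=\log\frac{\pi}{1-\pi},\qquad D=(2\pi-1)\lambda,\qquad r=\min\Big\{\pi,\ \tfrac12+\tfrac{\eta}{m}\big(\pi-\tfrac12\big)\Big\},\qquad c=m\,d(r\|\pi).$$

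The critical frequency of contact is

$$q^*=1-e^{-(mD-c)}.\tag{1}$$

**Proposition 2.2** *(a) If $q<q^*$, then in every equilibrium society polarizes with positive probability. (b) If $q>q^*$, then in every equilibrium it polarizes with probability zero.*

To see the idea, put $\kappa=-\log(1-q)$ and suppose that $A$ has long played $+$ and $B$ has long played $-$. Only the states $(H,L)$ and $(L,H)$ matter for $A$'s choice. In state $(L,H)$, the good results in $A$ are a fluke, of likelihood about $e^{-kDt}$ relative to the true state.

In state $(H,L)$, it is $B$'s record that needs explaining. One explanation has three parts: $B$'s visible results are a fluke, $B$ has never consulted, and its hidden results have been just good enough to keep it from switching. These have relative likelihoods of about $e^{-\eta Dt}$, $e^{-\kappa t}$ and $e^{-ct}$. So $A$ holds out if $kD>\eta D+\kappa+c$, which is the condition $q<q^*$.

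When the inequality is reversed, $A$ must rely on explanations in which $B$ has looked and held out anyway. Each group's persistence then raises the evidence required of the other, until the requirement grows faster than experience can supply.

Let $\varphi(\gamma)=-\log[\pi^{1-\gamma}(1-\pi)^\gamma+\pi^\gamma(1-\pi)^{1-\gamma}]$. The Legendre formula for relative entropy gives

$$c=\max_{0\le\gamma\le1/2}\,[m\varphi(\gamma)-\gamma\eta D].\tag{2}$$

The function $\varphi$ is strictly concave and symmetric about $1/2$, with $\varphi(0)=0$ and $\varphi'(0)=D$. Hence $\varphi(\gamma)\le\varphi(1/2)=d(\tfrac12\|\pi)<D/2$, and so

$$1-q^*<e^{-mD/2}.$$

Also $mD-c=\min_\gamma\{m[(1-\gamma)D-\varphi(\gamma)]+\gamma kD\}$. For fixed $k$, the threshold therefore falls strictly as more outcomes become visible. For $\pi=0.7$, $k=10$ and $\eta=1$, we get $q^*\approx0.91$.

Proposition 2.2 does not exclude perpetual switching. The next result does, under a condition which holds for given priors and patience once $k-2\eta$ is large enough.

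**Proposition 2.3** *Suppose that $q<1$ and $(k-2\eta-2)\lambda>2K$. In every equilibrium, almost surely, society either conforms or polarizes. If in addition $q>q^*$, it conforms almost surely.*

The difficulty is that a concession may backfire. When $A$ switches to $B$'s action, it also reveals something about how stale its information is, and this may drive $B$ away from that action. We show that this effect is bounded when a group repeats its action, and also when it switches in the direction favored by the two records together. These bounds suffice to reach a settled outcome from any history with probability bounded away from zero.

The next result isolates the source of diversity.

**Proposition 2.4** *Suppose that a group's record also lists the dates on which it has consulted. Then for every $q>0$, in every equilibrium, society polarizes with probability zero.*

We return to unrecorded consultations. Bala and Goyal let the groups start with different actions, and study the likelihood of diversity by simulation. Such a start occurs here if, for example, agents are myopic and the groups' priors favor different actions.

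**Proposition 2.5** *Fix $\pi$, $q<1$, $\beta>0$ and an upper bound on $K$. There is $b>0$ such that the following holds for all large $k$, all $\eta\le(1-\beta)k$ and every equilibrium. Conditional on $A$ playing $+$ and $B$ playing $-$ in period 1, they keep these actions in every period with probability at least $1-e^{-bk}$.*

Finally, consider any finite network of groups. Group $g$ has $k_g$ members, of whom $\eta_g<k_g$ are visible. In each period, with probability $q_g<1$, it consults the records of a set $N(g)$ of other groups. Define $m_g,\kappa_g,c_g$ as above. Here a consultation may show only some entries of the records, provided the selection depends only on $g$'s consultation dates. For instance, it may show the current period alone.

**Proposition 2.6** *Assign an action $s_g$ to each group. Suppose that for every $g$,*

$$k_gD>\sum_{h\in N(g)}\kappa_h+\sum_{h\in N(g):\,s_h\ne s_g}(\eta_hD+c_h).\tag{3}$$

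*Then in every equilibrium there is positive probability that each group $g$ plays $s_g$ from some date on, with $s_gL_g(t)$ growing at least linearly.*

For example, let all groups have size $k$, let records show only choices, and fix the $q_g$. Then $c_h<kD/2$. For large $k$, any assignment in which each group observes at most two groups using the other action can therefore persist. On a ring, this covers every assignment.

## 3 Conclusion

Diversity under social learning does not require naive agents. Between two equal groups whose consultations are unobserved, it survives full rationality below an explicit frequency of contact. Above that frequency, the groups cannot settle on different technologies. With many unrecorded outcomes, a very small chance of missing a report is enough to sustain different practices forever.

We have not decided the case $q=q^*$, nor whether choices settle when the conditions of Proposition 2.3 fail. For general networks we show only that (3) is sufficient.

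## 4 Appendix

**Preliminaries.** The *signal* of a trial is $+1$ if $+$ succeeds or $-$ fails, and $-1$ otherwise. Given the action, the signal and the outcome determine each other.

Under $P^s$, signals are independent and equal $s$ with probability $\pi$, whatever the actions. Under $Q$, a signal equals the action chosen with probability $\pi$. We realize $Q$ by drawing in advance an independent signal for each agent, date and action. The same finite histories have positive probability in every state.

Let $U_g(t)$ and $Y_g(t)$ be $\lambda$ times the sums of $g$'s hidden and visible signals through $t$, and let $X_g=U_g+Y_g$. These are the log-likelihood ratios of the corresponding signals. A group that has never consulted has $L_g=X_g$. The letter $C$ denotes finite positive constants that do not depend on time.

With two groups, write $g'$ for the group other than $g$, and call the pair of records the *transcript*. Given a transcript, run group $g$ on its own. Supply its visible signals and the record of $g'$ from the transcript, and draw its hidden signals, consultations and mixed choices under $P^s$. Let $\alpha_g^s(t)$ be the probability that this run reproduces $g$'s recorded choices through $t$. It is nonincreasing in $t$.

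A group's choices depend on the other group only through earlier entries of the transcript. So the $P^s$-probability of a transcript through $t$ is that of its visible signals times $\alpha_A^s(t)\alpha_B^s(t)$. For a transcript of positive probability, put

$$J_g(t)=\log\frac{\alpha_g^+(t)}{\alpha_g^-(t)},\qquad R_g(t)=Y_g(t)+J_g(t),\qquad R_g(0)=0.$$

Let $\sigma\le t$ be the date of $g$'s last consultation, or 0 if there has been none. The same factorization, applied to $g$'s information, gives

$$L_g(t)=X_g(t)+R_{g'}(\sigma).\tag{A.1}$$

As long as a run agrees with such a transcript, its history has positive probability in the game, so Proposition 2.1 applies to it. On runs through the choices of period $t$, the density of $P^+$ with respect to $P^-$ is $e^{U_g(t-1)}$. Hence

$$P^+\big(U_g(t-1)>J_g(t)-\lambda\ \big|\ \text{transcript through }t\big)\ge1-e^{-\lambda}.\tag{A.2}$$

**Proof of Proposition 2.1:** Take $s=+$. Let $u$ and $v$ be an agent's posterior probabilities of $(H,L)$ and $(L,H)$. The hypothesis gives $u>v/(1-\delta)$. Measure her loss relative to the best action, in units of $2\pi-1$. Choosing $+$ forever loses $v/(1-\delta)$, whatever the others do. Any plan that begins with $-$ loses at least $u$. So she does not choose $-$. $\square$

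**Proof of Propositions 2.2(a) and 2.6:** For two groups with opposite actions, (3) says that $q<q^*$. It thus suffices to prove Proposition 2.6.

Let $\mu$ be the law under which the signals of each group $h$ are independent and equal $s_h$ with probability $\pi$, and consultations are as in the model. Fix a small $\epsilon\in(0,D/2)$. By the strong law there is $M$ such that, with positive $\mu$-probability, each of the walks $U_h,Y_h$ is within $\epsilon j+M$ of its mean after $j$ periods, for all $j$. Choose $T$ with $\lambda T>K+2M$.

Let $\mathcal Y_h$ be the event that $h$'s visible signals all equal $s_h$ through $T$ and

$$|s_h(Y_h(T+j)-Y_h(T))-\eta_hDj|\le\epsilon j+M\quad\text{for all }j\ge0.$$

Define $\mathcal U_h$ in the same way for the hidden signals, with $m_h$ in place of $\eta_h$. These events are independent under $\mu$ and have positive probability. On $\mathcal Y_h\cap\mathcal U_h$ we have $s_hX_h(t)>K$ for all $t\ge T$.

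Choose a sequence of choices for $h$ in periods $1,\dots,T$ that has probability $p_h>0$ when $h$ does not consult and all its signals are $s_h$. The *script* of $h$ is this sequence followed by $s_h$ forever.

Suppose all scripts have been followed through $t\ge T$. Consider a group $g$, say with $s_g=+$. For $h\in N(g)$, let $o_h$ be the event specifying those signals of $h$ that $g$ has seen. Let $E_h$ be the event that $h$'s signals all equal $s_h$ through $T$ and $s_hX_h(u)>K$ for $T\le u\le t$.

We bound the $P^-$-probability of $g$'s information from above by ignoring the choices it has seen in other groups. We bound its $P^+$-probability from below by requiring that each $h\in N(g)$ does not consult through $t$, begins its script, and has signals in $o_h\cap E_h$. By Proposition 2.1, such an $h$ follows its script through $t$. The probabilities of $g$'s own choices and consultations cancel, so

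$$L_g(t)\ge X_g(t)+\sum_{h\in N(g)}\Big[-\kappa_ht+\log p_h+\log\frac{P^+(o_h\cap E_h)}{P^-(o_h)}\Big].\tag{A.3}$$

Given the consultation dates, $P^{s_h}(\mathcal Y_h\mid o_h)$ and $P^{-s_h}(o_h)/P^{s_h}(o_h)$ are $\mu$-martingales in $t$. By optional stopping, the probability that $\mathcal Y_h$ occurs and the first ever falls below $\zeta$ is at most $\zeta$. The probability that the second ever exceeds $1/\zeta$ is also at most $\zeta$.

Let $G$ be the event that all the $\mathcal Y_h$ and $\mathcal U_h$ occur and that, for all $g$, all $h\in N(g)$ and all $t$,

$$P^{s_h}(\mathcal Y_h\mid o_h)\ge\zeta,\qquad P^{s_h}(o_h)\ge\zeta P^{-s_h}(o_h).$$

For small $\zeta$, the $\mu$-probability of $G$ given the consultation dates is bounded away from zero. We estimate (A.3) on $G$.

If $s_h=+$, then $P^+(o_h\cap E_h)\ge\zeta^2P^+(\mathcal U_h)P^-(o_h)$.

If $s_h=-$, then $E_h$ holds whenever the following two independent events do.

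(i) The visible signals satisfy the conditions of $\mathcal Y_h$ through $t$. Changing measure with the density $e^{Y_h(t)}$ shows that this event and $o_h$ together have $P^+$-probability at least $C^{-1}e^{-(\eta_hD+\epsilon)t}\zeta P^-(o_h)$.

(ii) The hidden signals are all $-1$ through $T$, and $U_h(T+j)-U_h(T)\le(\eta_hD-\epsilon)j$ for $j\le t-T$. Give the hidden signals after $T$ probability $r'=r_h-\epsilon/(m_h\lambda)$ of being $+1$. The drift of $U_h$ is then at most $\eta_hD-2\epsilon$, so the inequalities hold for all $j$ with positive probability. Changing measure back and using the strong law, (ii) has $P^+$-probability at least $C^{-1}\exp\{-(m_hd(r'\|\pi)+\epsilon)t\}$.

As $\epsilon\to0$ we have $m_hd(r'\|\pi)\to c_h$. Also $X_g(t)\ge(k_gD-2\epsilon)t-C$ on $G$. So for small $\epsilon$, (3) and (A.3) give

$$s_gL_g(t)\ge\epsilon t-C.\tag{A.4}$$

This holds for every $g$, on $G$, as long as the scripts have been followed. The constant does not depend on the consultation dates.

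Choose $T'\ge T$ with $\epsilon T'-C>K$, and require in addition that nobody consults through $T'$. For $T\le t\le T'$ we have $s_gL_g(t)=s_gX_g(t)>K$. After $T'$, (A.4) applies. By induction and Proposition 2.1, the scripts are followed forever.

Under $Q$, the prescribed first $T$ periods have positive probability, and the later signals drawn for the actions $s_h$ have law $\mu$. So the event we have constructed has positive $Q$-probability. $\square$

**Proof of Proposition 2.2(b):** Let $\gamma$ attain the maximum in (2), and put $\rho=\kappa+c$, so that $\rho>mD$. If $q=1$, take any finite $\kappa$ with this property; we use only $1-q\le e^{-\kappa}$.

Suppose that with positive probability a given transcript through some $T\ge1$ occurs, after which $A$ always plays $+$ and $B$ always plays $-$. Extend this transcript with those choices and with visible signals drawn from $\mu$, where $s_A=+$ and $s_B=-$.

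The $Q$-probability of following this pattern through $t$ is at most $C\,E_\mu[\alpha_A^+(t)\alpha_B^-(t)]$, where $C$ accounts for the first $T$ periods. By monotone convergence, with positive $\mu$-probability both $\alpha_A^+$ and $\alpha_B^-$ stay bounded away from zero. Fix such a sequence of visible signals which also obeys the countably many strong laws used below. Constants may depend on this sequence.

Put $f_A=\alpha_A^-$, $f_B=\alpha_B^+$ and $Y=Y_A+Y_B$. Under $P^+$, the run of $A$ follows the transcript with probability bounded away from zero, and $U_A(t)/t\to mD$. A change of measure, and the same argument for $B$, give

$$\liminf_{t\to\infty}t^{-1}\log f_g(t)\ge-mD,\qquad g=A,B.\tag{A.5}$$

We now bound $f_A(t+1)$ from above, splitting according to the last consultation date $\sigma\le t$. If $\sigma\ge T$, the run must have $L_A(\sigma)\ge-K$ and $L_A(t)\ge-K$, where

$$L_A(\sigma)=U_A(\sigma)+Y(\sigma)+J_B(\sigma),\qquad L_A(t)=L_A(\sigma)+X_A(t)-X_A(\sigma).$$

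Drop all other constraints on its signals, and bound the indicator of the second inequality by $e^{\gamma(L_A(t)+K)}$. The contribution of $\sigma$ is then at most

$$C\,e^{-(\kappa+m\varphi(\gamma))(t-\sigma)+\gamma(Y_A(t)-Y_A(\sigma))}\;E^-\big[e^{\gamma L_A(\sigma)};\,L_A(\sigma)\ge-K\big].$$

The expectation is over hidden signals, and it equals

$$e^{Y(\sigma)+J_B(\sigma)}E^+\big[e^{-(1-\gamma)L_A(\sigma)};\,L_A(\sigma)\ge-K\big]\le C\sigma^{-1/2}e^{Y(\sigma)}f_B(\sigma).\tag{A.6}$$

The inequality holds because $e^{J_B}\le Cf_B$, and because $U_A(\sigma)$ lies on a lattice of spacing $2\lambda$ with atoms of size at most $C\sigma^{-1/2}$.

If $\sigma<T$, then $|L_A(t)-X_A(t)|\le C$. These dates together contribute at most $Ce^{-(\kappa+m\varphi(\gamma))t+\gamma Y_A(t)}$. Symmetric bounds hold for $f_B$.

Let $W(t)=(Y_A(t)-\eta Dt,\ Y_B(t)+\eta Dt)$, a centered walk whose coordinates sum to $Y(t)$. Let $\|\cdot\|$ be the sum of absolute values, and put

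$$F(t)=e^{-Y(t)/2}f_A(t)+e^{Y(t)/2}f_B(t).$$

The bounds above combine to give

$$F(t+1)\le Ce^{-\rho t+\|W(t)\|}+C\sum_{\sigma=T}^t\sigma^{-1/2}F(\sigma)\,e^{-\rho(t-\sigma)+\|W(t)-W(\sigma)\|}.\tag{A.7}$$

Choose $\epsilon>0$ with $\rho-2\epsilon>mD$. For a block length $n$, let

$$Z(t)=\sum_{1\le j\le t/n}\|W(jn)-W((j-1)n)\|.$$

By the strong law, $Z(t)/t$ converges to a limit that is $O(n^{-1/2})$. Fix $n$ so that this limit is below $\epsilon$. Since $\|W(t)-W(\sigma)\|\le Z(t)-Z(\sigma)+C$, the function $\tilde F(t)=F(t)e^{(\rho-\epsilon)t-Z(t)}$ satisfies

$$\tilde F(t+1)\le C+C\sum_{\sigma=T}^t\sigma^{-1/2}e^{-\epsilon(t-\sigma)}\tilde F(\sigma).$$

The sum of the coefficients on the right tends to zero, so $\tilde F$ is bounded. Hence $\limsup t^{-1}\log F(t)\le-\rho+2\epsilon<-mD$. Since $Y(t)=o(t)$, this contradicts (A.5). $\square$

**Proof of Proposition 2.3:** The hypothesis implies

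$$(m-\eta)\lambda>2K,\qquad(m-1)\lambda>2K,\qquad k\lambda-2K>2\lambda.$$

Let $\Pi=R_A+R_B$ be the log-likelihood ratio of the transcript. We begin with two lemmas about transcripts of positive probability.

**Lemma A.1** *There is a constant $C_0$ with the following property. Suppose $g$ plays $s$ at $t+1$, and let $\Delta R_g=R_g(t+1)-R_g(t)$.*

*(a) If some member of $g$ chose $s$ at $t$, then $|\Delta R_g|\le C_0$.*

*(b) If $s\Pi(t)\ge0$, then $s\Delta R_g\ge-C_0$.*

*Proof.* Take $s=+$. The increment of $Y_g$ is bounded. The increment of $J_g$ is the log ratio of the probabilities, under $P^+$ and $P^-$, that $g$ plays $+$ given the transcript through $t$.

In case (a), every consistent run has $L_g(t-1)\ge-K$. If $g$ does not consult at $t$ and its hidden signals at $t$ are all $+1$, then $L_g(t)\ge-K+(m-\eta)\lambda>K$. So both probabilities are at least $(1-q)(1-\pi)^m$.

In case (b), suppose that $U_g(t-1)>J_g(t)-\lambda$, that $g$ consults at $t$, and that its hidden signals at $t$ are all $+1$. Then $L_g(t)>\Pi(t)+(m-1)\lambda>K$. By (A.2), the probability under $P^+$ is at least $(1-e^{-\lambda})q\pi^m$. $\square$

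**Lemma A.2** *For each $b\ge0$ there is a constant $C_1(b)$ with the following property. If $g$ plays $s$ in periods $t,\dots,u$ and $s(Y_g(v)-Y_g(t))\ge-b$ for $t\le v\le u$, then $s(R_g(u)-R_g(t))\ge-C_1(b)$.*

*Proof.* Take $s=+$ and $u>t$, drop the subscript $g$, and put $j=J(t)$. Let $\omega$ be the pattern of $g$'s consultations in periods $t,\dots,u-1$. Its law is the same in both states. It therefore suffices to show, uniformly in $\omega$, that

$$\alpha^+(u\mid\omega)\ge C^{-1}e^j\alpha^-(u\mid\omega).\tag{A.8}$$

From the first consultation in $\omega$ onward, (A.1) gives $L(v)=U(v)-y_v$, where $y_v$ is determined by $\omega$ and the transcript. Call such a date $v\le u-1$ *hard* if $y_v\ge j-K$.

Choose $n\ge1$ with $nm\lambda>2K+b+\eta\lambda$. Let $E_v$ be the event that the hidden signals are all $+1$ in periods $v,\dots,v+n-1$ and that $U$ never afterwards falls below $U(v+n-1)$. Its $P^+$-probability is a constant $p_0>0$.

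Suppose there is no hard date. Take a run that is consistent through $t$, has $U(t-1)>j-\lambda$, and lies in $E_t$. Before the first consultation in $\omega$, it has $L(v)\ge-K+X(v)-X(t-1)>K$. From then on, it has $L(v)>j-\lambda+m\lambda-(j-K)\ge K$. So it plays $+$ through $u$. By (A.2),

$$\alpha^+(u\mid\omega)\ge p_0(1-e^{-\lambda})\alpha^+(t)=p_0(1-e^{-\lambda})e^j\alpha^-(t),$$

which implies (A.8).

Otherwise let $v$ be the last hard date. Every run consistent through $v+1$ has $U(v)\ge j-2K$. Hence $\alpha^+(v+1\mid\omega)\ge e^{j-2K}\alpha^-(v+1\mid\omega)$. On $E_{v+1}$, such a run has $L(v')\ge m\lambda-K>K$ for $v<v'<u$. Therefore

$$\alpha^+(u\mid\omega)\ge p_0\,\alpha^+(v+1\mid\omega)\ge p_0e^{j-2K}\alpha^-(u\mid\omega).\qquad\square$$

We now work under $Q$. Let $\mathcal F_t$ be generated by the transcript through $t$ and the hidden signals and consultations through $t-1$. Define the $\mathcal F_t$-measurable quantity

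$$\ell_g(t)=U_g(t-1)+Y_g(t)+R_{g'}(t).$$

If $g$ consults at $t$, then $L_g(t)=\ell_g(t)+U_g(t)-U_g(t-1)$. Moreover,

$$|\ell_g(t+1)-\ell_g(t)-\Delta R_{g'}|\le k\lambda.\tag{A.9}$$

Put $C_2=C_0+k\lambda$. When $g'$ repeats its action, $\ell_g$ moves by at most $C_2$.

A *step* from $\mathcal F_t$ to $\mathcal F_{t+1}$ draws the hidden signals and consultations of period $t$, and the choices and visible signals of period $t+1$. Any prescribed values of these signals and consultations have conditional probability bounded away from zero. We may thus *force* a bounded number of steps at a bounded cost in probability. We use three operations.

*Repeat.* If a member of $g$ chose $s$ at $t$, force no consultation and hidden signals $s$. Then $g$ plays $s$ at $t+1$, as in Lemma A.1(a).

*Respond.* If $s\ell_g(t)\ge0$, force a consultation and hidden signals $s$. Then $sL_g(t)\ge m\lambda>K$, so $g$ plays $s$ at $t+1$.

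*Turn.* Suppose $g$ plays $s$ at $t$ and $|L_g(t-1)|\le M$. Force no consultations. Repeat once, so that $sL_g(t)>K$. Then choose signals that lower $sL_g$ by $\lambda$ or $2\lambda$ per period, according to the parity of $k$, until it lies in $(K,k\lambda-K)$. This interval is longer than $2\lambda$, so it is reached. Then force all $k$ signals of the next period to be $-s$. The group keeps playing $s$ until it plays $-s$ at some date $t'$. Here $t'-t$ is bounded in terms of $M$, and $|L_g(t'-1)|\le k\lambda$.

Call $g$ *$M$-content* at $t$ if it plays some $s$ at $t$ and $s\ell_g(t)\ge-M$. An *$M$-accord* is a date at which both groups are $M$-content and play the same action.

*Step 1: After an $M$-accord, society conforms with probability at least some $p(M)>0$.*

Let the accord be on $s$ at date $t$. Choose $n$ with $nm\lambda>M+C_1(0)+K$. Through period $t+n-1$, force no consultations and force all signals not yet drawn to be $s$. Require that afterwards none of the walks $sU_g,sY_g$, computed from the signals drawn for action $s$, falls below its value at $t+n-1$. This has probability bounded away from zero.

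We check by induction that both groups then play $s$ forever. Until $g$ next consults, $sL_g\ge-K+(m-\eta)\lambda>K$. From then on, (A.1) and Lemma A.2 give $sL_g\ge-M+nm\lambda-C_1(0)>K$.

*Step 2: From any history, both groups can be made $2C_2$-content in at most six steps.*

Use Repeat to make each group unanimous. While some group is not $2C_2$-content, make it switch by Respond and make the other Repeat. A group that has just switched to $s$ has $s\ell_g\ge C_2$. So successive switches alternate between the groups.

Unless the procedure stops earlier, the second or third switch produces agreement. Say $g$ switches to $s$ at $t+1$, after $g'$ switched to $s$ at $t$. If $g'$ is still content, we are done. Otherwise (A.9) gives $s\Delta R_g<-2C_2-C_0$. Lemma A.1(b) then implies $s\Pi(t)<0$, and hence $s\Pi(t+1)<-2C_2$.

Next $g'$ switches to $-s$, and Lemma A.1 gives $s\Pi(t+2)<-2C_2+2C_0<0$. If $g$ is now content, we are done. Otherwise $g$ switches to $-s$. Lemma A.1(b) applies to this switch, so $-s\ell_{g'}(t+3)\ge C_2-C_0-k\lambda=0$. Both groups are then content.

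*Step 3: Suppose the groups play opposite actions at $t$, both are $M$-content, and $|\ell_g(t)|\le M$ for one of them. Then an $M'$-accord can be forced, with $M'$ and the number of steps bounded in terms of $M$.*

Say $A$ plays $+$, $B$ plays $-$, and $|\ell_A(t)|\le M$. Make $B$ Repeat. Make $A$ Respond according to the sign of $\ell_A(t)$, and then Turn if it still plays $+$. Within boundedly many steps $A$ first plays $-$, at a date $t_1$. All choices between $t$ and $t_1$ were repetitions. So there is $M_1$, depending only on $M$, with

$$|L_A(t_1-1)|\le M_1,\qquad|\ell_A(t_1)|\le M_1,\qquad\ell_B(t_1-1)\le M_1.$$

Let $n$ bound the length of a Turn started with $|L_A|\le M_1$, and put $M'=M_1+k\lambda+(2n+2)C_2$. If $\ell_B(t_1)\le M'$, then $t_1$ is an $M'$-accord on $-$.

Otherwise, by (A.9), the switch raised $R_A$ by more than $(2n+2)C_2$. Lemma A.1(b) implies $\Pi(t_1-1)>0$, and so $\Pi(t_1)>(2n+1)C_2$. Make $A$ Turn back, so that it plays $+$ at a date $t_2\le t_1+n$, and make $B$ Repeat through $t_2-1$.

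By Lemma A.1(a), both $\Pi(t_2-1)$ and $\ell_B(t_2-1)$ are positive. So $B$ can be made to Respond with $+$ at $t_2$, and Lemma A.1(b) applies to both switches. We obtain $\ell_B(t_2)\ge-C_2$ and $\ell_A(t_2)\ge-M_1-nC_2$. Thus $t_2$ is an $M'$-accord on $+$.

*Step 4: Suppose the groups play opposite actions $s_A,s_B$ at $t_0$ and both are $2C_2$-content. With probability at least $q^2/2$, either they keep these actions forever or they reach the situation of Step 3, for a fixed $M$.*

Put $M_0=K+k\lambda$. If $s_g\ell_g(t_0)\le M_0$ for some $g$, that situation already holds. Otherwise condition on both groups consulting at $t_0$. Let $t^*$ be the first $t>t_0$ at which, for some $g$,

$$s_g\ell_g(t)\le M_0\quad\text{or}\quad s_gL_g(t-1)\le M_0.\tag{A.10}$$

This is a stopping time for $(\mathcal F_t)$. For $t_0\le t<t^*$ we have $s_gL_g(t)>K$, whether or not $g$ consults. So actions do not change through $t^*$. If $t^*$ is finite, both groups are $C_2$-content at $t^*$, and it remains to bound $s_g\ell_g(t^*)$ from above for one of them.

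Continue all walks using the signals drawn for the actions $s_g$. Call $\sigma\in[t_0,t^*)$ *fatal* for $g$ if $g$ consults at $\sigma$ and

$$s_g\big(L_g(\sigma)+X_g(v)-X_g(\sigma)\big)\le M_0$$

for some $v\ge\sigma$ before its next consultation. In that case $t^*\le v+1$. So each group has at most one fatal date.

Whether $\sigma$ is fatal for $g$ is independent of the visible signals of $g'$ after $\sigma$. The process $\exp\{-s_{g'}(Y_{g'}(v)-Y_{g'}(\sigma))\}$, $v\ge\sigma$, is a positive martingale with mean one. It exceeds 4 with probability at most $1/4$. Sum over $\sigma$ and over the two groups. With probability at least $1/2$, no fatal date is followed by such an excursion.

Suppose this is so and $t^*$ is finite. If the first inequality in (A.10) holds, we have the required bound. If the second holds for $g$, its last consultation date $\sigma<t^*$ is fatal. By (A.1) and Lemma A.2,

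$$s_g\ell_g(t^*)\le s_gL_g(t^*-1)+\eta\lambda+s_g\big(R_{g'}(t^*)-R_{g'}(\sigma)\big)\le M_0+\eta\lambda+C_1(\log4).$$

This completes Step 4.

Let $S$ be the event that society conforms or polarizes. Steps 1–4 give a constant $p>0$ with $Q(S\mid\mathcal F_t)\ge p$ for all $t$. By Lévy's zero-one law, $Q(S)=1$. The last assertion follows from Proposition 2.2(b). $\square$

**Proof of Proposition 2.4:** Include the consultation dates in the transcript, and supply them to the runs that define $\alpha_g^s$. Their law does not depend on the state, so (A.1) still holds.

Suppose polarization has positive probability. As in the proof of Proposition 2.2(b), fix a polarized transcript along which $\alpha_A^+$ and $\alpha_B^-$ are bounded away from zero. We may also require that the dates on which both groups consult have frequency $q^2$. Then (A.5) holds.

At any such date $t\ge T$, the estimate (A.6) with $\gamma=0$ gives

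$$f_A(t+1)\le Ct^{-1/2}e^{Y(t)}f_B(t),\qquad f_B(t+1)\le Ct^{-1/2}e^{-Y(t)}f_A(t).$$

So the nonincreasing product $f_Af_B$ is multiplied by at most $C/t$ on a set of dates of positive frequency. It therefore decays faster than any exponential, contradicting (A.5). $\square$

**Proof of Proposition 2.5:** Let $s_A=+$ and $s_B=-$. We have $m\ge\beta k$ and $d(\frac12\|\pi)<D/2$. By Cramér's theorem, we can choose $\epsilon\in(0,\beta D/12)$ such that for all large $k$,

$$(1-q)\,P^+\big(U_B(1)\le-2\epsilon k\big)\ge e^{-mD/2}.$$

Compute the four walks $U_g,Y_g$ from the signals drawn for the actions $s_g$. Let $G$ be the event that each is within $\epsilon kt$ of its mean at every $t\ge1$. By Hoeffding's inequality,

$$1-Q(G)\le8\sum_{t\ge1}e^{-\epsilon^2kt/(2\lambda^2)}\le e^{-bk}$$

for a suitable $b>0$ and all large $k$.

Suppose $G$ occurs and the initial actions have been kept through $t$. Consider a run of $B$ that never consults and in which $U_B$ falls by at least $2\epsilon k$ in each period. It has $L_B(v)\le-\epsilon kv<-K$ for $v\ge1$, so it keeps playing $-$. The probability of the first-period choices cancels in $J_B$. Hence $J_B(\sigma)\ge-\sigma mD/2$ for $\sigma\le t$. By (A.1),

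$$L_A(t)\ge(kD-2\epsilon k)t-(\eta D+\epsilon k+mD/2)t=(mD/2-3\epsilon k)t>K$$

for large $k$. By symmetry $L_B(t)<-K$. Induction on $t$ completes the proof. $\square$
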